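# Arena Model: Sharp Rates for the Coefficient of Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the arena model of Zhang and Sun, $M$ players with normal strengths are paired at random in each of $n$ rounds, and a coefficient of fluctuations $\rho$ measures the role of chance. Zhang and Sun proved that a moment estimator of $\rho$ is consistent for fixed $n$ and $\rho$. We determine the best possible relative error, up to absolute constants, for all $2\le n\le M$ and all $\rho>0$. It is $(1+J)^{-1/2}$, where $J=\min\{M,\ Mn^2/\rho^4,\ Mn^4\rho^4+n^2\rho\}$. First, a new estimator attains this rate in nearly linear time, without knowledge of $\rho$. Second, no estimator does better. Third, when $n\le M^{1/3}$, the estimator of Zhang and Sun is rate optimal among those that ignore who played whom, but ignoring this can turn an error of order $M^{-1/2}$ into inconsistency. We also find the threshold for detecting that an arena has fluctuations at all.

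**AMS 2020 subject classification:** 62F07, 62F10, 62C20, 60C05.

**Keywords:** paired comparisons, arena model, coefficient of fluctuations, random matchings, minimax rate, Fisher information.

## 1 Introduction

Models for paired comparisons go back to Thurstone [15] and Bradley and Terry [4], and most of their theory concerns the strengths of individuals. A different question is how much of a result is due to chance. Kendall and Babington Smith [11] measured the inconsistency of comparisons by counting circular triads, and Jerdee and Newman [10] fitted parameters for luck and depth to games and social hierarchies. Zhang and Sun [17] posed the question in their *1-1 arena with uniform fluctuations*. There $M$ players are paired at random in each of $n$ rounds, and each game is perturbed by normal noise of standard deviation $\rho$. Their Theorem 5.2 states that an estimator computed from the win-loss matrix is consistent as $M\to\infty$ with $n$ and $\rho$ fixed.

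Rates are known for neighbouring problems. Diel, Le Corff and Lerasle [7] bound the excess likelihood risk for the law of the strengths under a sparse round-robin schedule. They require outcome probabilities bounded away from zero, and their bound deteriorates as $n$ grows. Jadbabaie, Makur and Shah [9] estimate a Bradley–Terry skill density at a nearly optimal rate. Bellio et al. [3] estimate variance components in crossed probit models, and Kunisky, Spielman and Yu [12] study the detection of a weak planted ranking. To our knowledge, the following questions have remained open.

(Q-1) How accurately can $\rho$ be estimated, as a function of $M$, $n$ and $\rho$?

(Q-2) Is the estimator of [17] optimal, and does it help to know who played whom?

(Q-3) When can one decide whether there are any fluctuations? This is asked in [17, Section 6.2].

We answer (Q-1) for all $2\le n\le M$ and $\rho>0$. Put
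$$J=\min\Big\{M,\ \frac{Mn^2}{\rho^4},\ Mn^4\rho^4+n^2\rho\Big\},\qquad J_0=\min\Big\{M,\ \frac{Mn^2}{\rho^4},\ Mn\rho^4\Big\}.\tag{1.1}$$
Our main result, Theorem 5.4, says that the local minimax risk for $\log\rho$ has order $1/(1+J)$. With $\rho_*=(Mn^2)^{-1/3}$, there are four regimes.

| Range of $\rho$ | $(0,\rho_*]$ | $[\rho_*,1/n]$ | $[1/n,\sqrt n]$ | $[\sqrt n,\infty)$ |
|---|---|---|---|---|
| Order of $J$ | $n^2\rho$ | $Mn^4\rho^4$ | $M$ | $Mn^2/\rho^4$ |

For (Q-2), we show that the estimator of [17] has risk $O(1/(1+J_0))$. No function of the win-loss matrix improves on this order if $n\le M^{1/3}$ or $\rho\ge M^{-1/3}$. Our estimator also uses the identities of the opponents, and it can be better by a factor of order $n^3$. Corollary 6.1 answers (Q-3) for the 1-1 arena.

Section 2 sets up the model and computes some moments. Section 3 treats the estimator of [17], and Section 4 constructs the new one. Lower bounds and the main theorem are in Section 5, and consequences are in Section 6. Two bounds on Fisher information are proved in Appendices A and B.

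## 2 What is observed in an arena

### 2.1 Assumptions

We use the model of [17, Section 5], with random matchings taken to be uniform.

(A1) The number of players $M\ge4$ is even, and $2\le n\le M$. The unobserved strengths $X_1,\dots,X_M$ are independent $N(0,1)$ variables.

(A2) The pairings $\sigma_1,\dots,\sigma_n$ are independent uniform perfect matchings, independent of $X$.

(A3) If $i<j$ meet in round $k$, then $i$ wins exactly when $X_i-X_j+\rho\epsilon_{ijk}>0$. The $\epsilon_{ijk}$ are $N(0,1)$, independent of each other and of everything else.

**Definition 2.1.** Let $Y_{ik}=1$ if player $i$ wins in round $k$, and $Y_{ik}=-1$ otherwise. We call $Y$ the *win-loss matrix* and $(Y,\sigma_1,\dots,\sigma_n)$ the *full record*. For an estimate $\tilde\rho\in[0,\infty]$, define
$$\ell(\tilde\rho,\rho)=\min\{1,\log^2(\tilde\rho/\rho)\},\qquad \mathcal R(\rho)=\inf_{\tilde\rho}\ \sup_{\rho\le\rho'\le2\rho}\mathbb E_{\rho'}\ell(\tilde\rho,\rho').$$
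The infimum is over functions of the full record. Restricting it to functions of $Y$ defines $\mathcal R_0(\rho)$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The *row averages* of an array $(c_{ij})_{i\ne j}$ are $c_i=(M-1)^{-1}\sum_{j\ne i}c_{ij}$. For a random vector $v\in\mathbb R^M$, put $\|v\|_p=(M^{-1}\sum_i\mathbb E|v_i|^p)^{1/p}$.

The dependence within a round is controlled by the following lemma.

**Lemma 2.1.** *Let $F_e$ be independent variables indexed by the pairs of players, and let $\sigma$ be an independent uniform perfect matching. Then*
$$\operatorname{Var}\sum_{e\in\sigma}F_e\le\frac2{M-1}\sum_e\mathbb EF_e^2 .$$

*Proof.* The expected conditional variance given $\sigma$ is $\sum_e\operatorname{Var}F_e/(M-1)$. It remains to bound the variance of $\sum_{e\in\sigma}f_e$, where $f_e=\mathbb EF_e$. Centering $f$ preserves this variance and does not increase $\sum f_e^2$, so assume $\sum f_e=0$. The sum of $f_ef_{e'}$ over ordered disjoint pairs is then
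$$\sum_ef_e^2-\sum_i\Big(\sum_{e\ni i}f_e\Big)^2\le\sum_ef_e^2 .$$
One pair lies in $\sigma$ with probability $1/(M-1)$, and two disjoint pairs do so with probability $1/((M-1)(M-3))$. So this variance is at most $2\sum f_e^2/(M-1)$. ∎

### 2.2 Moments of the expected scores

Define the expected result and the probability of an upset by
$$a_{ij}=2\Phi\big((X_i-X_j)/\rho\big)-1,\qquad w_{ij}=\Phi\big(-|X_i-X_j|/\rho\big),$$
taking limits when $\rho=0$ or $\infty$. Let $\mu_i$, $r_i$ and $w_i$ be the row averages of $a_{ij}$, $\operatorname{sgn}(X_i-X_j)$ and $w_{ij}$. Then $r_i$ is the true rank of $i$ on the grid of spacing $2/(M-1)$ in $[-1,1]$, and
$$|\mu_i-r_i|\le2w_i.\tag{2.1}$$
Let $Q_2$ and $Q_3$ be the averages of $a_{ij}^2$ and $a_{ij}a_{il}$ over distinct indices, and put
$$Q=\frac1M\sum_i\mu_i^2=\frac{Q_2+(M-2)Q_3}{M-1}.$$
The product of the signs of two centered jointly normal variables with correlation $c$ has mean $(2/\pi)\arcsin c$. Hence $Q_3$, $Q_2$ and $Q$ have means
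$$\alpha(\rho)=\frac2\pi\arcsin\frac1{2+\rho^2},\qquad \beta(\rho)=\frac2\pi\arcsin\frac2{2+\rho^2},\qquad h=\frac{\beta+(M-2)\alpha}{M-1}.$$
These functions decrease strictly and have order $1/(1+\rho^2)$. Differentiation gives
$$-\rho\alpha'\asymp\min\{\rho^2,\rho^{-2}\},\qquad-\rho\beta'\asymp\min\{\rho,\rho^{-2}\},\qquad -\rho h'\gtrsim\min\{\rho^2,\rho^{-2}\}.\tag{2.2}$$
For $g\in\{\alpha,\beta,h\}$, set $g^{-1}(S)=0$ if $S\ge g(0)$ and $g^{-1}(S)=\infty$ if $S\le0$. Since $ug'(u)$ is comparable to $\rho g'(\rho)$ when $|\log(u/\rho)|\le1$, monotonicity and the mean value theorem give
$$\ell(g^{-1}(S),\rho)\lesssim\frac{(S-g(\rho))^2}{(\rho g'(\rho))^2}\qquad(S\in\mathbb R).\tag{2.3}$$

**Lemma 2.2.** *If $\rho\ge1$, then $\operatorname{Var}Q\lesssim1/(M\rho^4)$. If $0\le\rho\le1$, then*
$$\operatorname{Var}Q_2\lesssim\frac{\rho^2}M+\frac\rho{M^2},\qquad\operatorname{Var}Q\lesssim\frac{(\rho+1/M)^4}M,$$
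$$\|w\|_4\lesssim\rho+1/M,\qquad\mathbb E\,w_{12}(r_1-r_2)^2\lesssim(\rho+1/M)^3 .$$

*Proof.* By Hoeffding's variance formula [8], a U-statistic of order $d\le3$ with symmetric kernel $H$ has variance $\lesssim\sum_{j=1}^dM^{-j}\mathbb E(\mathbb E[H|X_1,\dots,X_j])^2$. The first claim follows from $|a_{ij}|\le|X_i-X_j|/\rho$.

Let $\rho\le1$. The kernel of $1-Q_2$ is $4w_{12}(1-w_{12})\lesssim e^{-|X_1-X_2|/\rho}$, which gives the bound for $Q_2$. The kernel of $1-3Q_3$ is
$$1-a_{12}a_{13}-a_{21}a_{23}-a_{31}a_{32}.$$
As in [11], this is four times the probability that three independent games among players $1,2,3$ form a cycle. A cycle contains an upset across at least half the range of the three strengths. The kernel is therefore $\lesssim e^{-(|X_1-X_2|+|X_1-X_3|)/\rho}$, and
$$\operatorname{Var}Q_3\lesssim\rho^4/M+\rho^3/M^2+\rho^2/M^3 .$$
The bound for $Q$ follows.

Given $X_i$, the $w_{ij}$ are independent, lie in $[0,1]$ and have means at most $\rho$. Expanding the fourth power of their sum bounds its mean by $C(1+M\rho)^4$, which proves the bound for $w$.

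Finally, given $X_1,X_2$, we have $|r_1-r_2|=2(1+B)/(M-1)$, where $B$ is binomial with $M-2$ trials and success probability at most $|X_1-X_2|$. So the last expectation is
$$\lesssim\mathbb E\,w_{12}\big((X_1-X_2)^2+M^{-2}\big)\lesssim\rho^3+\rho/M^2 .\qquad∎$$

## 3 Estimation from the win-loss matrix

We first study a statistic that covers both the old and the new estimator. Let $b_{ij}=-b_{ji}\in[-1,1]$ be predictions of the results, computed from some initial rounds. For the later rounds $k$, define the *corrected results* and their error terms by
$$V_{ik}=Y_{ik}-b_{i\sigma_k(i)}+b_i,\qquad q_{ij}=1-2a_{ij}b_{ij}+b_{ij}^2 .\tag{3.1}$$
Thus $q_{ij}$ is the mean squared error of the prediction for a game between $i$ and $j$. Given $X$ and $b$, the vectors $V_{\cdot k}$ are independent and identically distributed with mean $\mu$, however poor the predictions are. From $L\ge2$ of these rounds, form
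$$U=\frac1{ML(L-1)}\sum_i\sum_{k\ne l}V_{ik}V_{il}.$$

**Lemma 3.1.** *We have $\mathbb EU=h(\rho)$ and*
$$\operatorname{Var}U\lesssim\operatorname{Var}Q+\frac1{LM^3}\,\mathbb E\sum_{i\ne j}q_{ij}(\mu_i-\mu_j)^2+\frac{\|q\|_2^2}{L^2M},\tag{3.2}$$
*where $q$ is the vector of row averages. In particular,*
$$\operatorname{Var}U\lesssim\operatorname{Var}Q+\frac{h(\rho)}{LM}+\frac1{L^2M}.\tag{3.3}$$

*Proof.* Condition on $X$ and $b$, and let $\Sigma$ be the covariance matrix of $V_{\cdot k}$. Up to a constant, $u^\top V_{\cdot k}$ is the sum of $(Y_{ik}-b_{ij})(u_i-u_j)$ over the pairs $\{i,j\}$ of $\sigma_k$. Lemma 2.1 gives
$$u^\top\Sigma u\le\frac2{M-1}\sum_{i<j}q_{ij}(u_i-u_j)^2\le4\sum_iq_iu_i^2 .$$
Hence $0\preceq\Sigma\preceq4\operatorname{diag}(q)$, and so $\operatorname{tr}\Sigma^2\le16\sum q_i^2$. Expanding each $V_{\cdot k}$ about $\mu$ shows that $U$ has conditional mean $Q$ and conditional variance
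$$\frac{4\mu^\top\Sigma\mu}{LM^2}+\frac{2\operatorname{tr}\Sigma^2}{L(L-1)M^2}.$$
This proves (3.2). For (3.3), use $q_{ij}\le4$ and $\sum_{i<j}(\mu_i-\mu_j)^2\le M^2Q$. ∎

Let $U_0$ be the statistic with $b=0$ and $L=n$. The columns of $Y$ sum to zero, so the statistic $T_M$ of [17, Theorem 5.2] equals $(1+U_0)/4$. The estimator of that theorem is therefore
$$\hat\rho_0=\sqrt{\frac{3-\tan^2\pi T_M}{\tan^2\pi T_M-1}}=\alpha^{-1}(U_0),$$
where the last expression also defines it when $T_M\notin(1/4,1/3]$.

**Theorem 3.2.** *For every $\rho>0$, $\ \mathbb E\,\ell(\hat\rho_0,\rho)\lesssim1/(1+J_0)$.*

*Proof.* We have $|h-\alpha|\lesssim1/(M(1+\rho^2))$. By (3.3), Lemma 2.2 and $n\le M$,
$$\mathbb E(U_0-\alpha)^2\lesssim\begin{cases}(\rho^4+1/n)/M,&\rho\le1,\\(\rho^{-2}+1/n)^2/M,&\rho\ge1.\end{cases}$$
Now apply (2.2), (2.3) and $\ell\le1$. ∎

## 4 Estimation from the full record

When $\rho$ is small, the variance of $U_0$ comes mainly from the draw of opponents. We reduce it by taking the predictions from a pilot ranking. When $\rho$ is very small, we count rematches instead.

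### 4.1 A pilot ranking

A *ranking* $z$ assigns the $M$ grid points in $[-1,1]$ bijectively to the players. Its predictions are $b_{ij}=\operatorname{sgn}(z_i-z_j)$, so $b_i=z_i$. Put $d_i=|z_i-r_i|$, and let $\iota_{ij}$ indicate that $z$ and $r$ order $i,j$ differently. Then
$$q_{ij}\le4(w_{ij}+\iota_{ij}).\tag{4.1}$$
The next lemma gives higher-moment analogues of the Diaconis–Graham comparison between inversions and displacements [6].

**Lemma 4.1.** *For every ranking,*
$$\sum_i\iota_i^2\lesssim\sum_id_i^2,\qquad\sum_{i\ne j}\iota_{ij}(r_i-r_j)^2\lesssim M\sum_id_i^3 .$$

*Proof.* If $\iota_{ij}=1$, then $|r_i-r_j|\le d_i+d_j$. Also, at most $t(M-1)$ other players have true rank within $t$ of a given player.

The quantity $(M-1)^2\sum\iota_i^2$ counts the triples $(i,j,l)$ with $\iota_{ij}=\iota_{il}=1$. Charge each triple to a member $v$ with the largest $d_v$. Then $d_v\ge2/(M-1)$, and all members have true rank within $4d_v$ of $r_v$. So $v$ is charged at most $3(5d_v(M-1))^2$ times.

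Charge inverted pairs in the same way. Player $v$ receives at most $2d_v(M-1)$ unordered pairs, each with $(r_i-r_j)^2\le4d_v^2$. ∎

**Definition 4.1.** Let $t_*=\lfloor\log_2(n/2)\rfloor$, and let $z^{(0)}$ be any fixed ranking. For $t=0,\dots,t_*-1$, take the next $2^t$ rounds and average the corrected results (3.1), using the predictions of $z^{(t)}$. Let $z^{(t+1)}$ rank the players by these averages, with ties broken by index. The *pilot ranking* is $z^{(t_*)}$.

Reducing the variance of scores in stages is the idea behind the multistage sorting of Mao, Weed and Rigollet [13], and estimation relative to a current ranking appears in Ailon, Begleiter and Ezra [1]. The version here uses no thresholds, and its error bound has no logarithmic factor.

**Lemma 4.2.** *If $0\le\rho\le1$, then $\|z^{(t_*)}-r\|_4\lesssim\rho+1/n$.*

*Proof.* Put $D_t=\|z^{(t)}-r\|_4$ and $m=2^t$, and let $\bar V$ be the vector of averages at step $t$. By convexity, sorting gives a ranking closest to $\bar V$ in $\ell^4$. Together with (2.1), this yields
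$$D_{t+1}\le2\|\bar V-r\|_4\le2\|\bar V-\mu\|_4+4\|w\|_4 .$$
Given $X$ and $z^{(t)}$, the variable $\bar V_i$ is an average of $m$ independent bounded variables with mean $\mu_i$ and variance at most $q_i$. Its fourth central moment is
$$\lesssim q_i^2/m^2+q_i/m^3\lesssim q_i^2/m^2+m^{-4}.$$
By (4.1) and Lemmas 2.2 and 4.1, $\|q\|_2\lesssim D_t+\rho+1/M$. Since $m\le M$, we obtain
$$D_{t+1}\le C\big(\sqrt{D_t/m}+\rho+1/m\big)\le D_t/4+C'(\rho+2^{-t}).$$
As $D_0\le2$, iteration gives $D_t\lesssim\rho+2^{-t}$. Finally, $2^{t_*}>n/4$. ∎

Let $U_1$ be the statistic $U$ computed with the pilot predictions from the remaining $L=n-2^{t_*}+1\ge n/2+1$ rounds.

**Proposition 4.3.** *We have $\mathbb EU_1=h(\rho)$ and*
$$\operatorname{Var}U_1\lesssim\begin{cases}(\rho+1/n)^4/M,&0\le\rho\le1,\\(\rho^{-2}+1/n)^2/M,&1\le\rho\le\infty.\end{cases}$$

*Proof.* The mean and the second case follow from Lemmas 2.2 and 3.1. Let $\rho\le1$ and $\delta=\rho+1/n$. The preceding lemmas give $\|d\|_4+\|w\|_4+\|q\|_2\lesssim\delta$. By (2.1), (4.1), Lemmas 2.2 and 4.1 and the Cauchy–Schwarz inequality,
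$$\begin{aligned}\frac1{M^2}\mathbb E\sum_{i\ne j}q_{ij}(\mu_i-\mu_j)^2&\lesssim\frac1{M^2}\mathbb E\sum_{i\ne j}(w_{ij}+\iota_{ij})(r_i-r_j)^2+\frac1M\mathbb E\sum_iq_iw_i^2\\&\lesssim\delta^3+\|d\|_3^3+\|q\|_2\|w\|_4^2\lesssim\delta^3 .\end{aligned}$$
So (3.2) gives $\operatorname{Var}U_1\lesssim(\delta^4+\delta^3/n+\delta^2/n^2)/M\lesssim\delta^4/M$. ∎

### 4.2 Rematches and the final estimator

Let $N_{kl}$ count the pairs that meet in both rounds $k$ and $l$, with different winners. Put
$$N=\sum_{k<l}N_{kl},\qquad\kappa=\binom n2\frac M{4(M-1)}.$$

**Proposition 4.4.** *We have $\mathbb EN/\kappa=1-\beta(\rho)$. If $\rho\le1$, then $\operatorname{Var}(N/\kappa)\lesssim\rho/n^2+\rho^2/M$.*

*Proof.* Given $X$, a pair $e$ is counted by $N_{12}$ with probability $2w_e(1-w_e)/(M-1)^2$. Hence $\mathbb E[N|X]=\kappa(1-Q_2)$. The rounds are conditionally independent, so
$$\operatorname{Var}(N|X)\le n^2\,\mathbb E[N_{12}^2|X]+n^3\operatorname{Var}\big(\mathbb E[N_{12}|X,\text{round }1]\,\big|\,X\big).$$
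Two distinct pairs counted by $N_{12}$ are disjoint. Two given disjoint pairs involve independent strengths, so both are counted with probability $\lesssim\rho^2/M^4$. Thus $\mathbb EN_{12}^2\lesssim\rho$.

Next, $\mathbb E[N_{12}|X,\text{round }1]=\sum_{e\in\sigma_1}F_e$, where $(M-1)F_e$ is the probability of the result opposite to the one in round 1. We have $\mathbb E[F_e^2|X]=w_e(1-w_e)/(M-1)^2$. By Lemma 2.1, the last conditional variance above has mean $\lesssim\rho/M$.

Since $n\le M$, it follows that $\mathbb E\operatorname{Var}(N|X)\lesssim n^2\rho$. Add $\kappa^2\operatorname{Var}Q_2$ and use Lemma 2.2. ∎

**Theorem 4.5.** *Let $\hat\rho_1=h^{-1}(U_1)$, $\hat\rho_2=\beta^{-1}(1-N/\kappa)$ and $\rho_*=(Mn^2)^{-1/3}$. Define*
$$\hat\rho=\begin{cases}\hat\rho_1,&\hat\rho_1>\rho_*,\\\hat\rho_2,&\hat\rho_1\le\rho_*.\end{cases}$$
*Then $\mathbb E\,\ell(\hat\rho,\rho)\lesssim1/(1+J)$ for every $\rho>0$.*

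*Proof.* Note that $\rho_*\le1/n\le1/2$ and $Mn^4\rho_*^4=n^2\rho_*$. By (2.2), (2.3) and the two propositions,
$$\mathbb E\,\ell(\hat\rho_1,\rho)\lesssim\frac1M+\frac{\rho^4}{Mn^2}+\frac1{Mn^4\rho^4}\lesssim\frac1J\qquad(\rho\ge\rho_*/2),$$
$$\mathbb E\,\ell(\hat\rho_2,\rho)\lesssim\frac1M+\frac1{n^2\rho}\lesssim\frac1J\qquad(\rho\le2\rho_*).$$
For $\rho\in[\rho_*/2,2\rho_*]$ both bounds apply. Elsewhere it suffices to show that the other estimator is selected with probability $\lesssim1/J$.

If $\rho>2\rho_*$, the event $\hat\rho_1\le\rho_*$ forces $\ell(\hat\rho_1,\rho)\ge\log^22$, and Markov's inequality applies. If $\rho<\rho_*/2$, the event $\hat\rho_1>\rho_*$ forces
$$h(\rho)-U_1\ge h(\rho_*/2)-h(\rho_*)\gtrsim\rho_*^2 .$$
By Chebyshev's inequality, its probability is $\lesssim1/(Mn^4\rho_*^4)=1/(n^2\rho_*)\lesssim1/J$. Since $\ell\le1$, the theorem follows. ∎

Computing $\hat\rho$ takes $O(Mn\log M)$ operations and the inversion of one monotone function of one variable.

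## 5 Optimality of the estimators

Let $I$ and $I_0$ be the Fisher information about $\theta=\log\rho$ in the full record and in the win-loss matrix. We use three standard rules.

- Information does not increase under a randomized map that is free of $\theta$.
- It adds over independent observations.
- It is at most the expected conditional information given any variable $G$ whose law is free of $\theta$.

Our data take finitely many values, so the last rule needs little regularity. If the conditional probabilities are absolutely continuous in $\theta$ and the expected conditional information is locally bounded, Fubini's theorem gives $\dot p(y)=\mathbb E\,\dot p(y|G)$ for almost every $\theta$. The rule follows by Cauchy–Schwarz. Since $I$ and $I_0$ are continuous, the bounds below then hold for every $\theta$.

**Lemma 5.1.** *$I_0\le I\le2M\min\{1,4n^2/\rho^4\}$.*

*Proof.* Fix the matchings, and let $B$ be the signed incidence matrix of games and players. The results are the signs of a normal vector with covariance $\mathrm{Id}+\rho^{-2}BB^\top$. Diagonalizing shows that this vector has information $2\sum_j\lambda_j^2/(\rho^2+\lambda_j)^2$, where $\lambda_1,\dots,\lambda_M$ are the eigenvalues of $B^\top B$. This matrix is the Laplacian of an $n$-regular multigraph, so $\lambda_j\le2n$. ∎

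For small $\rho$, the signs carry far less information than the normal vector does.

**Proposition 5.2.** *There is an absolute constant $c_0>0$ such that $I\lesssim Mn^4\rho^4+n^2\rho$ whenever $\rho\le c_0/n$.*

The proof is given in Appendix A.

**Proposition 5.3.** *If $\rho\le1$, then $I_0\lesssim Mn\rho^4+n\rho$.*

The proof is given in Appendix B.

**Theorem 5.4 (main theorem).** *For every even $M\ge4$, every $2\le n\le M$ and every $\rho>0$,*
$$\mathcal R(\rho)\asymp\frac1{1+\min\{M,\ Mn^2/\rho^4,\ Mn^4\rho^4+n^2\rho\}}.$$
*The estimator $\hat\rho$ attains this order simultaneously for all $\rho$.*

*Proof.* On $[\rho,2\rho]$ the function $J$ varies by a factor of at most 16, so Theorem 4.5 gives the upper bound.

If $\rho>c_0/n$, then $M\lesssim Mn^4\rho^4$. Lemma 5.1 and Proposition 5.2 therefore give $I\lesssim J$ for all $\rho$. By Cauchy–Schwarz, $\sum_y|\dot p(y)|\le\sqrt I$, so the laws $P_\rho$ of the full record satisfy
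$$\operatorname{TV}(P_\rho,P_{\rho'})\le\frac12\int_\rho^{\rho'}\sqrt{I(u)}\,\frac{du}u.\tag{5.1}$$
We apply Le Cam's two-point method (see [16]). Take $\rho'=\rho e^t$ with $t=c(1+J)^{-1/2}$. For a small absolute $c\le\log 2$, the distance in (5.1) is at most $1/2$. Under one of the two laws, any estimator then misses the logarithm of the parameter by at least $t/2$ with probability at least $1/4$. Hence $\mathcal R(\rho)\ge t^2/16$. ∎

**Theorem 5.5.** *If $n\le M^{1/3}$ or $\rho\ge M^{-1/3}$, then $\mathcal R_0(\rho)\asymp1/(1+J_0)$, and $\hat\rho_0$ attains this order.*

*Proof.* Theorem 3.2 gives the upper bound. Lemma 5.1 and Proposition 5.3 give, for all $\rho$,
$$I_0\lesssim\min\{M,\ Mn^2/\rho^4,\ Mn\rho^4+n\rho\}.$$
If $\rho\ge M^{-1/3}$, then $n\rho\le Mn\rho^4$. Otherwise $n\le M^{1/3}$, and $n\rho\le1$. Thus $I_0\lesssim1+J_0$ throughout $[\rho,2\rho]$, and the same two-point argument applies. ∎

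## 6 Tests and consequences

### 6.1 Testing for fluctuations and for skill

At $\rho=0$ the stronger player always wins, and at $\rho=\infty$ each game is a fair coin toss.

**Corollary 6.1.** *Consider testing $P_0$ against $P_\rho$ if $\rho\le1$, or $P_\infty$ against $P_\rho$ if $\rho\ge1$. The smallest sum $\mathcal E$ of the two error probabilities satisfies*
$$1-C\sqrt J\le\mathcal E\le C/J$$
*for an absolute constant $C$.*

*Proof.* Integrate the bound $I\lesssim J$ in (5.1) from $0$ to $\rho$, or from $\rho$ to $\infty$. Together with $\operatorname{TV}\le1\le\sqrt M$, this gives $\operatorname{TV}\lesssim\sqrt J$ and hence the lower bound.

If $\rho\ge\rho_*$, compare $U_1$ with the midpoint of its two means. These differ by $\gtrsim\min\{\rho^2,\rho^{-2}\}$, so Proposition 4.3 and Chebyshev's inequality give the upper bound. If $\rho<\rho_*$, reject $P_0$ when $N\ge1$. This never happens under $P_0$, and Proposition 4.4 gives $P_\rho(N=0)\le\operatorname{Var}N/(\mathbb EN)^2\lesssim1/J$. ∎

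Thus, as $M\to\infty$, the threshold for detecting fluctuations is $\rho\asymp\min\{n^{-2},\,n^{-1}M^{-1/4}\}$.

### 6.2 The exact range of consistency

Let $M\to\infty$, with $n\le M$ and $\rho$ allowed to vary. By Theorem 5.4, an estimator whose relative error tends to zero in probability, uniformly on $[\rho,2\rho]$, exists if and only if
$$\min\{n^{-2},\,n^{-1}M^{-1/4}\}\ll\rho\ll(Mn^2)^{1/4}.$$
If only the win-loss matrix is kept and $n\le M^{1/3}$, Theorem 5.5 replaces the left side by $(Mn)^{-1/4}$.

For example, take $n=\lfloor M^{1/3}\rfloor$ and $\rho=M^{-1/3}$. Then $J\asymp M$ and $J_0\asymp1$. The estimator $\hat\rho$ has relative error of order $M^{-1/2}$, while no function of the win-loss matrix is consistent in the above sense.

## 7 Conclusions

The consistency theorem of [17] extends to a finite-sample statement with matching upper and lower bounds. The relative error $M^{-1/2}$ is attainable exactly when $1/n\lesssim\rho\lesssim\sqrt n$. The upper bounds also apply to arenas with eliminations whose games are recorded, because the first rounds of successive runs form a 1-1 arena.

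We have not determined sharp constants or treated $n>M$. For the win-loss matrix alone, our bounds need not match when both $n>M^{1/3}$ and $\rho<M^{-1/3}$.

## Appendix A: Proof of Proposition 5.2

We reveal every strength to an accuracy of order $1/n$, which decides most games. The undecided games form small components. Trees contribute $Mn^4\rho^4$ to the information, and components with a cycle contribute $n^2\rho$. A factorization over small components is also used for variance estimation in regression by Aronow and Lopatto [2].

Polar coordinates in $\mathbb R^{19}$ represent a standard normal variable as $R\xi$. Here $R$ has the chi distribution with 19 degrees of freedom, and $\xi$ is independent of $R$ with density $f(u)\propto(1-u^2)_+^8$.

**Lemma A.1.** *Let $\xi\in\mathbb R^m$ have independent coordinates with density $f$, let $s$ be an independent fair sign, and fix $v\in\mathbb R^m$. The information about $\log t$ in $\xi+stv$ is $\lesssim t^4|v|_1^4$, uniformly in $m$.*

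*Proof.* Put $g(y)=\prod_if(y_i)^{1/4}$. Let a prime denote differentiation in the direction $v$, and put $u=(g^2)'=2gg'$. The product structure gives $\|g'\|_{L^4}\lesssim|v|_1$ and $\|u'\|_{L^2}\lesssim|v|_1^2$.

Let a subscript $\pm$ denote evaluation at $y\pm tv$. The density of $\xi+stv$ is $p=(g_+^4+g_-^4)/2$, and
$$\partial_tp=g_+^2(u_+-u_-)+2g_-(g_++g_-)(g_+-g_-)g'_- .$$
Both $g_+^2$ and $g_-(g_++g_-)$ are $\lesssim\sqrt p$. Hence
$$\|\partial_tp/\sqrt p\|_{L^2}\lesssim\|u_+-u_-\|_{L^2}+\|g_+-g_-\|_{L^4}\|g'\|_{L^4}\le2t\big(\|u'\|_{L^2}+\|g'\|_{L^4}^2\big).$$
Multiply by $t$ and square. ∎

*Proof of Proposition 5.2.* Put $\tau=c_0/n$, where $c_0\le1$ is chosen below, and let $\rho\le\tau$. A *slot* $e$ consists of a pair of players and a round. It is *played* if the pair meets in that round. Using independent variables, write
$$X_i=Z_i+\tau R_i\xi_i,\qquad\epsilon_e=R_e\xi_e,\qquad Z_i\sim N(0,1-\tau^2).$$
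Let $G$ consist of the matchings and all the variables $Z$ and $R$. Its law is free of $\rho$. Call a slot $e$ with players $i,j$ *open* if
$$|Z_i-Z_j|\le\tau(R_i+R_j+R_e).$$
For every $\rho\le\tau$, the result of any other slot is the sign of $Z_i-Z_j$. The open played slots form a multigraph determined by $G$, and the results in different components are conditionally independent. So $I$ is at most the expected sum of the conditional informations of the components. Write $y_i=1+R_i$ and $y_e=1+R_e$.

(Case a) *The component is a tree $T$.* Choose a root, and define $\eta$ by $\eta_{\rm root}=0$ and $\eta_i-\eta_j=\epsilon_e$ for each slot $e$ of $T$ with players $i<j$. The results are determined by the numbers $X_i+\rho\eta_i$. Given $G$, they are therefore determined by $\xi+(\rho/\tau)v$, where $\xi=(\xi_i)_{i\in T}$ and $v_i=\eta_i/R_i$.

Given $G$, the vector $v$ is symmetric and independent of $\xi$, and $|v|_1\le(\sum_eR_e)(\sum_iR_i^{-1})$. Replace $v$ by $sv$, condition on $v$ and apply Lemma A.1. The information of the component is
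$$\lesssim(\rho/\tau)^4A_T,\qquad A_T=\prod_{e\in T}y_e^4\prod_{i\in T}(1+R_i^{-1})^4\ge1.\tag{A.1}$$

(Case b) *The component contains a cycle, possibly a double edge.* Condition also on the strengths. The games are then independent. A game $e$ has information
$$\frac{t^2f(t)^2}{F(t)(1-F(t))},\qquad t=\frac{X_i-X_j}{\rho R_e},$$
if $|t|<1$, and zero otherwise, where $F$ is the distribution function of $f$. This expression is bounded. Call $e$ *tight* if $|X_i-X_j|\le\rho R_e$. The information of the component is thus at most a constant times its number of tight slots.

It remains to count. Any $j$ distinct slots of one round are all played with probability at most $1/((M-1)(M-3)\cdots(M-2j+1))$ if $j\le M/2$, and with probability zero otherwise. The geometric mean of these factors is at least $((M/2)!)^{2/M}\ge M/6$. Since rounds are independent, any $j$ distinct slots are all played with probability at most $(6/M)^j$.

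Fix a tree $T$ of slots and condition on all variables $R$ and $\xi$. The density of $Z_i$ is at most $1/2$, since $\tau\le1/2$. Integrating successively over the leaves shows that all slots of $T$ are open with probability at most
$$B_T=\prod_{e\in T}\tau y_iy_jy_e,$$
where $i,j$ are the players of $e$. If one specified slot must also be tight, the bound becomes $(\rho/\tau)B_T$, because that slot confines $Z_i-Z_j$ to an interval of length $2\rho R_e$.

Define $W_m=(6/M)^{m-1}\sum_T\mathbb E[A_TB_T]$, where the sum is over trees of slots on $m\ge2$ players. The weighted Cayley formula [14] says that, for the trees on a fixed set of $m$ vertices,
$$\sum_{\text{trees}}\prod_iy_i^{\deg i}=\Big(\prod_iy_i\Big)\Big(\sum_iy_i\Big)^{m-2}\le(m-2)!\prod_iy_ie^{y_i}.$$
There are $n^{m-1}$ choices of rounds. With $y=1+R$, it follows that
$$W_m\le\binom Mm(m-2)!\Big(\frac{6n\tau}M\,\mathbb Ey^5\Big)^{m-1}\Big(\mathbb E\big[(1+R^{-1})^4ye^y\big]\Big)^m\le MC_1^mc_0^{m-1}.$$
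Both expectations are finite, so $C_1\ge1$ is an absolute constant. Choose $c_0=1/(2C_1)$. Then $W_m\lesssim M2^{-m}$.

By (A.1), the tree components contribute $\lesssim(\rho/\tau)^4\sum_mW_m\lesssim Mn^4\rho^4$.

A tight slot in a component of Case b belongs to a spanning tree of that component. Moreover, some further slot among the same $m$ players is played. Given the tree, there are at most $m$ choices for the tight slot and $nm^2$ for the further slot. These components therefore contribute
$$\lesssim\sum_{m\ge2}m\cdot nm^2\cdot\frac6M\cdot\frac\rho\tau\,W_m\lesssim\frac{n\rho}\tau\lesssim n^2\rho.\qquad∎$$

## Appendix B: Proof of Proposition 5.3

*Proof.* Given $X$, the columns of $Y$ are independent and identically distributed. It therefore suffices to show that the information in $(X,Y_{\cdot1})$ is $\lesssim M\rho^4+\rho$.

Put $m=M/2$. One round can be generated by drawing $m$ independent pairs $\Pi_1,\dots,\Pi_m$ of winner and loser strengths, and then labelling the players uniformly at random. Each pair has density $K(x,y)\phi(x)\phi(y)$, where
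$$K(x,y)=2\Phi(t),\qquad\dot K:=\rho\,\partial_\rho K=-2t\phi(t),\qquad t=(x-y)/\rho.$$
Let $\mathcal B$ consist of the set of winners' strengths and the set of losers' strengths, without the pairing. This is a *broken sample* in the sense of DeGroot and Goel [5]. The pair $(X,Y_{\cdot1})$ is a random labelling of $\mathcal B$. With $s=\dot K/K$, its information is therefore at most
$$\mathbb E\Big(\mathbb E\Big[\sum_js(\Pi_j)\,\Big|\,\mathcal B\Big]\Big)^2.\tag{B.1}$$

We subtract from the score a statistic with conditional mean zero. Define
$$g(x,y,x',y')=\dot K(x,y)\,\frac{\mathbf 1\{y'<x\}\,\mathbf 1\{x'>y\}}{\Phi(x)\Phi(-y)},$$
$$H_1=\frac{g(x,y,x',y')}{K(x,y)K(x',y')},\qquad H_2=\frac{g(x,y',x',y)}{K(x,y)K(x',y')},\qquad H=H_1-H_2,$$
viewed as functions of $\Pi_1=(x,y)$ and $\Pi_2=(x',y')$. We claim that
$$\mathbb EH_1^2+\mathbb EH_2^2\lesssim\rho,\tag{B.2}$$
$$\mathbb E(\mathbb E[H_1|\Pi_2])^2+\mathbb E(\mathbb E[H_2|\Pi_1])^2+\mathbb E(\mathbb E[H_2|\Pi_2])^2\lesssim\rho^4 .\tag{B.3}$$

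Assume this for the moment. Exchanging $y$ and $y'$ preserves $\mathcal B$ and changes the sign of $H$ times the joint density. Hence $\mathbb E[H|\mathcal B]=0$, and (B.1) is at most $\mathbb ES^2$, where
$$S=\sum_js(\Pi_j)-\frac1{m-1}\sum_{j\ne l}H(\Pi_j,\Pi_l).$$
The variable $S$ has mean zero, and direct integration gives $\mathbb E[H_1|\Pi_1]=s(\Pi_1)$. So $s$ cancels in the linear part of the Hoeffding decomposition of $S$, leaving only the three functions in (B.3). That part has variance $\lesssim m\rho^4$. The degenerate part has variance at most $\frac{2m}{m-1}\mathbb EH^2\lesssim\rho$. This gives the proposition.

To prove the claims, put $\lambda(x)=\phi(x)/\Phi(-x)$ and $\omega(x)=\log(1+e^x)$. The usual normal tail bounds give $\lambda+|\lambda'|\lesssim\omega$. Since $0<\omega'\le\omega$, we also have $\omega(x+u)\le e^{|u|}\omega(x)$. Therefore
$$\big(\lambda(-y-u)+|\lambda'(-y-u)|\big)\lambda(y)\lesssim e^{|u|}\,\omega(y)\omega(-y),\tag{B.4}$$
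and $\omega(y)\omega(-y)$ is bounded and integrable.

*Proof of (B.2).* On the support of $H_1$ we have $x'-y'>y-x$, so $K(x',y')\ge2\Phi(-t)$. Integrating over $x',y'$ and substituting $x=y+\rho t$ gives
$$\mathbb EH_1^2\le\rho\iint\frac{t^2\phi(t)^2}{\Phi(t)\Phi(-t)}\,\lambda(-y-\rho t)\lambda(y)\,dy\,dt\lesssim\rho,$$
by (B.4) and $\rho\le1$. On the support of $H_2$, both $K(x,y)$ and $K(x',y')$ are at least 1. The same computation then applies, with $4t^2\phi(t)^2$ in place of the fraction.

*Proof of (B.3).* Integration gives
$$\mathbb E[H_2|\Pi_1]=\frac{\mathbf 1\{y<x\}D(x)}{K(x,y)\Phi(x)},\qquad D(x)=\int\dot K(x,y')\phi(y')\,dy'=2\rho\,\partial_\rho\Phi\Big(\frac x{\sqrt{1+\rho^2}}\Big).$$
Since $|D(x)|\lesssim\rho^2|x|e^{-x^2/4}$, the second moment is at most $\int D(x)^2\lambda(-x)\,dx\lesssim\rho^4$. The term $\mathbb E[H_2|\Pi_2]$ is symmetric to this one under reflection of the strengths.

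For the remaining term, fix $x',y'$ and put
$$\Gamma(u)=\int\mathbf 1\{y'-u<y<x'\}\,\lambda(-y-u)\lambda(y)\,dy .$$
By (B.4), $|\Gamma(u)-\Gamma(0)|\lesssim|u|e^{|u|}$, uniformly in $x',y'$. As $t\phi(t)$ is odd,
$$\Delta:=K(x',y')\,\mathbb E[H_1|\Pi_2]=-2\rho\int t\phi(t)\big(\Gamma(\rho t)-\Gamma(0)\big)\,dt .$$
If $x'\ge y'$, then $K(x',y')\ge1$, and so $\Delta^2\lesssim\rho^4K(x',y')$. If $x'<y'$, the integrand vanishes unless $t>(y'-x')/\rho$. This set has normal measure $K(x',y')/2$, so Cauchy–Schwarz gives the same bound. Hence
$$\mathbb E(\mathbb E[H_1|\Pi_2])^2=\iint\frac{\Delta^2}{K(x',y')}\,\phi(x')\phi(y')\,dx'\,dy'\lesssim\rho^4 .\qquad∎$$
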